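\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{A Double-Logarithmic Law for the Secret Key\\ in Log-Concave Source Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An i.i.d.\ sequence of vectors in $\R^d$ is compressed at rate $R$ and sent over a public link. An eavesdropper who sees the message and the past of the system estimates each vector under squared error. The payoff is her distortion minus that of the legitimate receiver, divided by the total variance. For a white Gaussian source the best payoff is $1-2^{-2R/d}$, and one bit of key per symbol attains it by hiding a sign. This paper determines, up to a universal additive constant, what replaces that bit for the class of all log-concave sources. A key rate of $\log\log(2\min\{d,1/\eps\})+O(1)$ bits per vector brings every such source within $\eps$ of the Gaussian payoff at every communication rate, and a vector of independent exponentials needs this much. Thus the worst-case loss is doubly exponentially small in the key rate, uniformly in the dimension, and it vanishes at about $\log\log d$ bits. Over all sources of finite variance, the corresponding key rate is $\log\min\{d,1/\eps\}+O(1)$.
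\end{abstract}

\section{Introduction}

This work determines, up to an additive constant, how much secret key the hardest log-concave source needs when secrecy is measured by squared error. The starting point is a theorem of Song, Cuff and Poor \cite{scp}. For a Gaussian source, one bit of key per symbol holds the eavesdropper (Eve) at her maximum distortion while the legitimate receiver (Bob) stays on the distortion-rate curve. The sender (Alice) hides the sign of Bob's reconstruction and publishes the rest. This works for Gaussian vectors of any dimension, but it relies on central symmetry. We ask whether secrecy remains cheap when there is no sign to hide.

Secrecy in the sense of Shannon \cite{shannon} takes a key as long as the message. Yamamoto \cite{yamamoto} proposed to ask only that Eve's reconstruction be poor. Cuff \cite{cuff} made this criterion robust by disclosing the past of the system to Eve, and Schieler and Cuff \cite{sc} give the resulting region for finite alphabets. The Gaussian case is studied in \cite{scp} and \cite{satpathy}. Agarwal et al.\ \cite{agarwal} obtain maximum distortion from one bit for point-symmetric vectors. Without symmetry, the general guarantees that we know of improve exponentially with the key length. Tsai et al.\ \cite{tsai} prove such a bound for single-shot distortion. Li and El Gamal \cite{li} show that about $\log(1/\eps)$ key bits are necessary and sufficient to reduce the squared maximal correlation between a long uniform message and its ciphertext to $\eps$.

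In this paper we consider sources with a log-concave density on $\R^d$. Examples are Gaussian and exponential vectors and the uniform law on any convex body. The benchmark is the payoff $1-2^{-2R/d}$ of a white Gaussian source, which is the most that can be promised to the whole class. We show that the worst-case key rate for coming within $\eps$ of it at all rates $R$ is
\[
\log\log\bigl(2\min\{d,1/\eps\}\bigr)+O(1)
\]
bits per vector, including at $\eps=0$. So no fixed number of bits attains the benchmark for all log-concave sources, but the key needed is exponentially shorter than for general sources. The additive constant in the upper bound is large, and we have not optimized it.

The cipher places Bob's reconstruction in a list of decoys whose weighted average is almost constant. Couplings with a constant sum are studied under the name of complete mixability \cite{wang}. We build the list from Eldan's stochastic localization \cite{eldan}, which also serves as the test channel; see \cite{elalaoui} for the interpretation of localization as a channel. The main external input is Letwin's recent dimension-free bound on third moments \cite{letwin}. Eldan and Lehec \cite{el} and Bizeul and Klartag \cite{bk} used localization to compare log-concave and Gaussian vectors. The closest technical work is that of Brazitikos \cite{braz}, who compares sums of independent log-concave vectors with Gaussians in convex order, up to an exponentially small error. Lemmas \ref{lem-long} and \ref{lem-split} and the separation step in Corollary \ref{cor-shot} have counterparts in his argument, which uses a different martingale. An average of $k$ independent decoys still has a fraction $1/k$ of the variance, however. Our gain comes from making groups of dependent decoys cancel one another along a tree whose weights have bounded entropy.

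\section{Problem Setup}

Alice observes i.i.d.\ vectors $X_1,\dots,X_n$ with law $\mu$ on $\R^d$ and covariance $\Sigma$, where $0<\tr\Sigma<\infty$. The source is \emph{log-concave} if it has a density $e^{-\psi}$ with $\psi:\R^d\to\R\cup\{\infty\}$ convex.

In an $(n,R,R_s)$ code, Alice and Bob share a key $K$, independent of the source and uniform on at most $2^{nR_s}$ values. Alice maps $(X^n,K)$ to a public message $M$ with at most $2^{nR}$ values, and Bob maps $(M,K)$ to $Y^n$. Both maps may be stochastic. Rates are in bits per \emph{vector}. Eve forms her estimate $Z_i$ from $M$ and side information. Following \cite{scp}, the side information is $X^{i-1}$ under \emph{causal source awareness} and $(X^{i-1},Y^{i-1})$ under \emph{causal general awareness}. The payoff function is
\[
\pi(x,y,z)=\frac{|z-x|^2-|y-x|^2}{\tr\Sigma},
\]
and the payoff of a code is the infimum of $\frac1n\sum_i\E\,\pi(X_i,Y_i,Z_i)$ over Eve's strategies.

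\begin{defn}
$\Pi_\mu(R,R_s)$ is the supremum of the numbers $\Pi$ such that, for every $\delta>0$ and all large $n$, some $(n,R+\delta,R_s+\delta)$ code has payoff at least $\Pi-\delta$.
\end{defn}

For a white Gaussian source, the rate-distortion converse gives $\Pi_\mu(R,R_s)\le 1-2^{-2R/d}$ for every key rate.

\begin{defn}
For $0\le\eps\le1$, the \emph{key cost} of $\mu$ is
\[
R_s^*(\mu,\eps)=\inf\bigl\{R_s\ge0:\ \Pi_\mu(R,R_s)\ge 1-2^{-2R/d}-\eps\ \text{ for all }R>0\bigr\}.
\]
\end{defn}

We prove achievability under general awareness and converses under source awareness, so the results hold in both scenarios.

Throughout, $\log$ has base two and $C,c$ are positive universal constants. For matrices, $\|\cdot\|_p$ is the Schatten norm and $\preceq$ is the semidefinite order. The positive part $\Delta_+$ of a symmetric matrix satisfies $\Delta\preceq\Delta_+$ and
\begin{equation}\label{eq-pos}
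\tr\Delta_+=\max_{0\preceq P\preceq I}\tr(P\Delta).
\end{equation}
Hence $\Delta\mapsto\tr\Delta_+$ is monotone and subadditive.

\section{Secrecy Rate-Payoff Bounds}

Put $N=\min\{d,1/\eps\}$, with $N=d$ when $\eps=0$.

\begin{thm}\label{thm-main}
There is a universal constant $C$ such that the following hold for all $d\ge1$ and $0\le\eps\le1$.
\begin{itemize}
\item[(a)] Every log-concave source $\mu$ on $\R^d$ has
\[
R_s^*(\mu,\eps)\le\log\log(2N)+C.
\]
\item[(b)] Let $\mu$ be the law of $d$ independent unit exponentials. If $\sup_R\Pi_\mu(R,R_s)\ge1-\eps$, then $R_s\ge\log\log(2N)-6$. In particular,
\[
R_s^*(\mu,\eps)\ge\log\log(2N)-6.
\]
\end{itemize}
\end{thm}

Taking $\eps=0$, we see that the identity
\[
\inf_{\mu\text{ log-concave on }\R^d}\Pi_\mu(R,R_s)=1-2^{-2R/d}
\]
holds for every $R$ when $R_s\ge\log\log(2d)+C$, and fails for large $R$ when $R_s<\log\log(2d)-6$. For comparison we record what happens without log-concavity. This result is elementary and in line with \cite{tsai,li}.

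\begin{thm}\label{thm-general}
Every source on $\R^d$ of finite variance has $R_s^*(\mu,\eps)\le\log N+1$, and some source has $R_s^*(\mu,\eps)\ge\log N-5$.
\end{thm}

The rest of this section reduces both theorems to single-letter questions and proves Theorem \ref{thm-general}. Parts (a) and (b) of Theorem \ref{thm-main} are proved in Sections \ref{sec-ach} and \ref{sec-exp}.

\subsection{From Lists to Codes}

\begin{lem}\label{lem-code}
Let $X\sim\mu$ be jointly distributed with $U$ and $V$, where $U$ takes values in a standard Borel space and $V$ in a finite set. If $I(X;U,V)\le R$ and $H(V|U)\le R_s$, then
\begin{equation}\label{eq-code}
\Pi_\mu(R,R_s)\ge\frac{\E\bigl|\E[X|U,V]-\E[X|U]\bigr|^2}{\tr\Sigma}.
\end{equation}
\end{lem}

\begin{proof}
We use \cite[Theorem 1]{sc}. For finite alphabets and general awareness, it states that the payoff $\min_{z(\cdot)}\E\,\pi(X,Y,z(U))$ is achievable whenever $X-(U,V)-Y$ is a Markov chain, $R\ge I(X;U,V)$ and $R_s\ge I(X,Y;V|U)$.

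Replacing $U$ by a fine finite quantization does not increase $I(X;U,V)$. By martingale convergence, it changes $H(V|U)$ and the right side of \eqref{eq-code} arbitrarily little. So let $U$ be finite, and put $Y=\E[X|U,V]$. Let $\hat X$ be the centroid of the cell containing $X$ in a finite partition of $\R^d$. Apply the cited theorem to the source $\hat X$, taking as Eve's alphabet a fine net of the convex hull of the values of $\hat X$. The net is no restriction in the limit, since her best unrestricted estimate is a conditional mean and lies in that hull. The rate conditions hold, so the unnormalized payoff
\begin{equation}\label{eq-quant}
\E\bigl|\hat X-\E[\hat X|U]\bigr|^2-\E|\hat X-Y|^2
\end{equation}
is achievable.

Now use this code for $X^n$. As in \cite[Section IV]{scp}, $X^{i-1}$ is a noisy version of $\hat X^{i-1}$ and tells Eve nothing more about $\hat X_i$. Also, $X_i-\hat X_i$ has mean zero given $(\hat X^n,X^{i-1},M,Y^n)$, so it adds the same amount to both distortions. As $\E|X-\hat X|^2\to0$, \eqref{eq-quant} tends to the numerator in \eqref{eq-code}.
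\end{proof}

When we apply Lemma \ref{lem-code}, we may assume that $\mu$ has bounded support. Indeed, suppose $(U,V)$ has been built for $\mu$ conditioned on a ball. Outside the ball, let $U$ be a new symbol and let $V$ be constant. The bound on $H(V|U)$ is kept, and the bound on $I(X;U,V)$ grows by at most the entropy of the indicator of the ball. The right side of \eqref{eq-code} is multiplied by a factor that tends to one as the ball grows. Conditioning on a ball preserves log-concavity. After a translation we may also assume that $\E X=0$.

\begin{defn}
A \emph{list} for a centered law $\nu$ on $\R^d$ is a random probability measure $\eta=\sum_jw_j\delta_{y_j}$, with a bounded number of terms, such that $\E\eta=\nu$. Its \emph{cost} is $\E H(w)$ and its \emph{bias} is the random vector $b=\sum_jw_jy_j$.
\end{defn}

Take a test channel from $X$ to $Y$ with $\E[X|Y]=Y$, and a list for the law of $Y$. Let $U=(w_j,y_j)_j$, draw $V$ according to $w$, and draw $X$ from $P_{X|Y}(\cdot\,|\,y_V)$. Then $X\sim\mu$, $I(X;U,V)=I(X;Y)$, and $H(V|U)$ is the cost of the list. Moreover $\E[X|U,V]=y_V$ and $\E[X|U]=b$, so the numerator in \eqref{eq-code} is $\E|Y|^2-\E|b|^2$. To prove $R_s^*(\mu,\eps)\le R_s$, it therefore suffices to find for each $R>0$ a test channel with
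\begin{equation}\label{eq-test}
\E[X|Y]=Y,\qquad I(X;Y)\le R,\qquad \E|Y|^2\ge(1-2^{-2R/d})\tr\Sigma,
\end{equation}
and a list for $Y$ of cost at most $R_s$ with $\E|b|^2\le\eps\tr\Sigma$.

We will use the following form of Carath\'eodory's theorem.
\begin{quote}
(Car) A compactly supported law on $\R^d$ is a mixture of laws that have the same mean and at most $d+1$ atoms.
\end{quote}
It follows from Choquet's theorem, because the extreme laws with a given mean have at most $d+1$ atoms \cite{winkler}.

\subsection{A Single-Letter Converse}

\begin{lem}\label{lem-conv}
Suppose $\sup_R\Pi_\mu(R,R_s)\ge1-\eps$. For every $\delta>0$ there are $U,V$, jointly distributed with $X\sim\mu$, such that $I(X;V|U)\le R_s+\delta$ and, with $Z=\E[X|U]$ and $Y=\E[X|U,V]$,
\[
\E|Z-\E X|^2+\E|X-Y|^2\le(\eps+\delta)\tr\Sigma.
\]
\end{lem}

\begin{proof}
Take a code with key rate $R_s+\delta$ and payoff at least $1-\eps-\delta$. As in \cite{sc}, let $J$ be an independent uniform time index, and put $X=X_J$, $U=(M,X^{J-1},J)$ and $V=K$. Then
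\[
n(R_s+\delta)\ge I(X^n;K|M)=nI(X;V|U).
\]
Eve can use $Z$, whose distortion is $\tr\Sigma-\E|Z-\E X|^2$. Bob's output is independent of $X$ given $(U,V)$, so his distortion is at least $\E|X-Y|^2$.
\end{proof}

\subsection{Sources of Finite Variance}

\begin{proof}[Proof of Theorem \ref{thm-general}]
Let $G\sim\mathcal N(0,s\Sigma)$ be independent of $X$, where $s/(1+s)=2^{-2R/d}$, and put $Y=\E[X|X+G]$. The Gaussian bound on mutual information and comparison with the linear estimator give \eqref{eq-test}. If $\eps>0$, a list of $\lceil1/\eps\rceil$ independent copies of $Y$ with equal weights has $\E|b|^2\le\eps\tr\Sigma$. By (Car) there is also a list with $b=0$ and cost at most $\log(d+1)$. This proves the upper bound.

For the lower bound we may assume $m=\lfloor N\rfloor\ge2$. Let $X$ be uniform on the basis vectors $e_1,\dots,e_m$. Since $\tr\Sigma<1$ and $\eps\le1/m$, both expectations in Lemma \ref{lem-conv} are at most $1/m$ for small $\delta$. The vector $Z$ is the conditional probability vector of $X$, so
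\[
H(X|U)\ge-\log\E|Z|^2\ge\log(m/2).
\]
Rounding $Y$ to the nearest $e_j$ errs with probability at most $2/m$, so $H(X|U,V)\le3$ by Fano's inequality. Hence $R_s\ge\log m-4\ge\log N-5$.
\end{proof}

\section{Achievability for Log-Concave Sources}\label{sec-ach}

In this section $\mu$ is log-concave with bounded support and covariance $\Sigma\succ0$. It is centered, although Lemmas \ref{lem-short} and \ref{lem-long} do not depend on the mean.

\subsection{The Test Channel}

We recall the process of \cite[Sections 2 and 3]{eldan}. It is a family of random probability measures $\mu_s=F_s\mu$, $s\ge0$, driven by a standard Brownian motion $W$. Writing $a_s$ and $A_s\succ0$ for the mean and covariance of $\mu_s$, it solves
\[
F_0=1,\qquad dF_s(x)=F_s(x)\ip{x-a_s}{A_s^{-1/2}dW_s}.
\]
We have $\E\mu_s=\mu$. The function $F_s(x)$ is $\exp(-\frac12\ip{x}{B_sx})$ times the exponential of an affine function, where $B_s=\int_0^sA_u^{-1}du$. So $\mu_s$ is log-concave, and the Brascamp--Lieb inequality \cite{bl} gives
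\begin{equation}\label{eq-bl}
A_s\preceq B_s^{-1}.
\end{equation}
The mean and covariance satisfy
\begin{equation}\label{eq-sde}
da_s=A_s^{1/2}dW_s,\qquad dA_s=\sum_{i=1}^dA_s^{1/2}\Theta_iA_s^{1/2}\,dW_{s,i}-A_s\,ds.
\end{equation}
Here $\Theta_i=\int\xi_i\,\xi\xi^{\mathsf T}d\mu_s$ with $\xi=A_s^{-1/2}(x-a_s)$. In law, the process commutes with invertible affine maps. Given the past at time $t$, its continuation is the same process started from $\mu_t$.

Letwin \cite[Theorem 1.2 and the proof of Theorem 1.1]{letwin} shows that a log-concave vector $\xi$ with mean zero and covariance $I$ satisfies $\|\E\ip{\xi}{\theta}\xi\xi^{\mathsf T}\|_2^2\le8$ for every unit vector $\theta$. By the symmetry of third moments, this says that
\begin{equation}\label{eq-letwin}
\sum_i\Theta_i^2\preceq8I.
\end{equation}

Given $R>0$, put $T=(2\ln2)R/d$. Run the process to time $T$, draw $X$ from $\mu_T$, and set
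\[
Y=a_T.
\]
Then $X\sim\mu$ and $\E[X|Y]=Y$. By \eqref{eq-sde}, $\E A_s=e^{-s}\Sigma$, so $\Cov Y=(1-2^{-2R/d})\Sigma$. By It\^o's formula, the nonnegative process $\int F_s\ln F_s\,d\mu$ is a local martingale plus a drift of rate
\[
\frac12\int|A_s^{-1/2}(x-a_s)|^2d\mu_s=\frac d2.
\]
Fatou's lemma bounds its expectation at time $T$ by $dT/2$. By data processing, $I(X;Y)\le R$ bits. Thus \eqref{eq-test} holds, and it remains to construct lists for $Y$.

\subsection{Two Covariance Estimates}

The first estimate concerns short times. It is a weighted version of the trace-moment calculation in \cite{eldan}.

\begin{lem}\label{lem-short}
Let $p\ge2$ be an even integer.
\begin{itemize}
\item[(i)] For every fixed $d\times d$ matrix $L$ and $s\le1/(32p)$,
\[
\E\|L(A_s-\Sigma)L^{\mathsf T}\|_p^p\le(36ps)^{p/2}\,\|L\Sigma L^{\mathsf T}\|_p^p.
\]
\item[(ii)] For $0<\delta\le1$, $s\le\delta^2/(300p)$ and either sign,
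\[
\E\tr\bigl(\pm(A_s-\Sigma)-\delta\Sigma\bigr)_+\le e^{-p}\tr\Sigma.
\]
\end{itemize}
\end{lem}

\begin{proof}
Let $1/p+1/q=1$. We first note that for $P,P'\succeq0$,
\begin{equation}\label{eq-holder}
\sum_i\tr(P\Theta_iP'\Theta_i)\le8\|P\|_q\|P'\|_p.
\end{equation}
Indeed, if $(\alpha_j,u_j)$ and $(\alpha'_l,u'_l)$ are the eigenpairs of $P$ and $P'$, the left side is $\sum_{j,l}\alpha_j\alpha'_l\gamma_{jl}$ with $\gamma_{jl}=\sum_i\ip{u_j}{\Theta_iu'_l}^2$. By \eqref{eq-letwin}, the row and column sums of $\gamma$ are at most $8$. H\"older's inequality gives \eqref{eq-holder}.

Put $J=e^{s/2}LA_s^{1/2}$, $\Delta_s=JJ^{\mathsf T}-L\Sigma L^{\mathsf T}$ and $g=\|L\Sigma L^{\mathsf T}\|_p$. Then $d\Delta=\sum_i\Gamma_i\,dW_i$ with $\Gamma_i=J\Theta_iJ^{\mathsf T}$. All these matrices are bounded on finite time intervals. For $j+l=p-2$, diagonalizing $\Delta$ and using the arithmetic-geometric mean inequality shows that $\tr(\Delta^j\Gamma_i\Delta^l\Gamma_i)\le\tr(\Delta^{p-2}\Gamma_i^2)$. So the It\^o drift of $\tr\Delta^p$ is at most
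\[
\frac{p(p-1)}2\sum_i\tr\bigl(J^{\mathsf T}\Delta^{p-2}J\,\Theta_i\,J^{\mathsf T}J\,\Theta_i\bigr)
\le4p^2\|\Delta\|_p^{p-2}\|JJ^{\mathsf T}\|_p^2,
\]
by \eqref{eq-holder} and H\"older's inequality for Schatten norms. With $h(s)=(\E\|\Delta_s\|_p^p)^{1/p}$ we obtain
\[
(h^p)'\le4p^2h^{p-2}(g+h)^2.
\]
Hence $(h^2)'\le32pg^2$ as long as $0<h\le g$, and so $h(s)\le\sqrt{32ps}\,g$ for $s\le1/(32p)$. Finally,
\[
L(A_s-\Sigma)L^{\mathsf T}=e^{-s}\Delta_s-(1-e^{-s})L\Sigma L^{\mathsf T},
\]
and $\sqrt{32ps}+s\le6\sqrt{ps}$. This proves (i).

For (ii), take $L=\Sigma^{-1/(2q)}$, so that $\|L\Sigma L\|_p^p=\tr\Sigma$. Let $\Delta=\pm(A_s-\Sigma)$, let $P$ be the projection onto the positive eigenspaces of $\Delta-\delta\Sigma$, and put $x=\tr(P\Sigma)$. Choose an orthonormal basis $(u_j)$ of the range of $P$ that diagonalizes $P\Sigma^{1/q}P$. By Jensen's inequality,
\[
\|L^{-1}PL^{-1}\|_q^q=\sum_j\ip{u_j}{\Sigma^{1/q}u_j}^q\le x.
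\]
The inequalities of H\"older and Young now give
\[
\tr(\Delta-\delta\Sigma)_+=\tr(P\Delta)-\delta x\le x^{1/q}\|L\Delta L\|_p-\delta x\le\delta^{1-p}\|L\Delta L\|_p^p.
\]
Apply (i), and note that $36/300<e^{-2}$.
\end{proof}

The second estimate concerns the total quadratic variation $Q=\int_0^\infty A_s\,ds$ of the martingale $a_s$.

\begin{lem}\label{lem-long}
Let $\lambda=1/4800$. If $Q_1,\dots,Q_k$ are independent copies of $Q$, then
\[
\E\tr\Bigl(\lambda\sum_{j=1}^kQ_j-3k\Sigma\Bigr)_+\le e^{-k}\tr\Sigma.
\]
\end{lem}

\begin{proof}
In the first two steps we assume $\Sigma=I$.

\emph{Step 1.} We show that for every fixed matrix $D\succeq I$,
\begin{equation}\label{eq-D}
\E\tr(Q-8D)_+\le1500\,e^2\tr e^{-D/300}.
\end{equation}
By \eqref{eq-bl},
\[
\frac{d}{ds}B_s^{-1}=-B_s^{-1}A_s^{-1}B_s^{-1}\preceq-B_s^{-1}\preceq-A_s,
\]
so $\int_1^\infty A_s\,ds\preceq B_1^{-1}$. Let $\phi$ be a Lipschitz path with $\phi(0)=0$ and $\phi(1)=v$, and put $\mathcal J=\int_0^1\ip{\phi'}{A_u\phi'}du$. For $0<s\le1$ and every vector $z$,
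\[
2\ip{z}{\phi(s)}-\ip{z}{B_sz}=\int_0^s\bigl(2\ip{z}{\phi'}-\ip{z}{A_u^{-1}z}\bigr)du\le\mathcal J.
\]
Maximizing over $z$ and using \eqref{eq-bl} gives $\ip{\phi(s)}{A_s\phi(s)}\le\ip{\phi(s)}{B_s^{-1}\phi(s)}\le\mathcal J$. Splitting $v=(v-\phi)+\phi$ on $[0,1]$, we conclude that
\[
\ip{v}{Qv}\le2\int_0^1\ip{v-\phi}{A_s(v-\phi)}ds+3\mathcal J.
\]
Choose $\phi(s)=v-\Lambda_sv$ with $\Lambda_s=(I-sD)_+$. Let $P_s$ be the projection onto the eigenspaces of $D$ with eigenvalue less than $1/s$. Then $\phi'=DP_sv$ and $\Lambda_s=P_s\Lambda_s$, so
\[
Q\preceq\int_0^1\bigl(2\Lambda_sP_sA_sP_s\Lambda_s+3DP_sA_sP_sD\bigr)ds.
\]
Now use $P_sA_sP_s\preceq2P_s+E_s$, where $E_s=(P_sA_sP_s-2P_s)_+$. The terms $2P_s$ contribute $\frac43D^{-1}+6D\preceq8D$. Since $\Lambda_s\preceq I$ and $DP_s\preceq s^{-1}I$, it follows that
\[
\tr(Q-8D)_+\le5\int_0^1s^{-2}\tr E_s\,ds.
\]
We claim that $\E\tr E_s\le e^{2-1/(300s)}\rank P_s$. For $s>1/600$ this follows from $\E A_s\preceq I$. Otherwise, let $p$ be the largest even integer not exceeding $1/(300s)$. Then $\tr E_s\le\|P_s(A_s-I)P_s\|_p^p$, whose mean is at most $e^{-p}\rank P_s$ by Lemma \ref{lem-short}(i). This proves the claim. An eigenvalue $D_i$ of $D$ is counted in $\rank P_s$ exactly when $s<1/D_i$, and
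\[
\int_0^{1/D_i}s^{-2}e^{-1/(300s)}ds=300\,e^{-D_i/300}.
\]
Summing over $i$ gives \eqref{eq-D}.

\emph{Step 2.} We show that for every fixed symmetric matrix $S$,
\begin{equation}\label{eq-exp}
\E\tr e^{S+\lambda Q}\le e^2\tr e^S.
\end{equation}
For $u\in\R$, define $D\succeq I$ by $8\lambda D=\max\{u-S,8\lambda\}$, in the sense of functional calculus. Then
\[
S+\lambda Q-u=\lambda(Q-8D)+(S+8\lambda-u)_+,\qquad D/300\succeq2(u-S)_+.
\]
By \eqref{eq-D},
\[
\E\tr(S+\lambda Q-u)_+\le1500\lambda e^2\tr e^{-2(u-S)_+}+\tr(S+8\lambda-u)_+.
\]
Integrate against $e^u\,du$, using $\int(x-u)_+e^u\,du=e^x$ and $\int e^{-2(u-x)_+}e^u\,du=2e^x$. This gives \eqref{eq-exp}, because $3000\lambda e^2+e^{8\lambda}<e^2$.

\emph{Step 3.} Let $\Sigma$ be general, and put
\[
\Delta=\lambda\sum_j\Sigma^{-1/2}Q_j\Sigma^{-1/2}-3kI.
\]
By affine invariance, \eqref{eq-exp} applies to each summand. Using it $k$ times, starting from $S=\ln\Sigma-3kI$, gives $\E\tr e^{\ln\Sigma+\Delta}\le e^{-k}\tr\Sigma$. If $0\prec\rho\preceq\Sigma$, Klein's inequality and the operator monotonicity of the logarithm give
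\[
\tr e^{\ln\Sigma+\Delta}\ge\tr\rho+\tr\bigl(\rho(\ln\Sigma+\Delta-\ln\rho)\bigr)\ge\tr(\rho\Delta).
\]
By \eqref{eq-pos}, the supremum of the right side over such $\rho$ is $\tr(\Sigma^{1/2}\Delta\Sigma^{1/2})_+$. The lemma follows.
\end{proof}

\subsection{Decoys That Cancel}

A martingale whose quadratic variation has a deterministic upper bound is an average of two Gaussian vectors. This observation goes back to Maurey; see \cite{el}, and \cite{hst} for recent work on sums of Gaussians. The next lemma allows the bound to fail in a few directions, which we stop one at a time in the manner of Cuculescu \cite{cuculescu}. We write $[\zeta]$ for the matrix quadratic variation of $\zeta$, and we enlarge the probability space when needed.

\begin{lem}\label{lem-split}
Let $(\zeta_s)_{s\le T}$ be a continuous square-integrable martingale in $\R^d$ with $\zeta_0=0$, and let $S\succ0$ be fixed. There are vectors $G^+,G^-$, each with law $\mathcal N(0,S)$, such that
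\[
\E\bigl|\zeta_T-\tfrac12(G^++G^-)\bigr|^2\le\E\tr([\zeta]_T-S)_+.
\]
\end{lem}

\begin{proof}
Let $\tau_0=0$ and $P_0=I$. Let $\tau_i$ be the first time $s\ge\tau_{i-1}$ at which the quadratic form $S-[\zeta]_s$ is not positive definite on the range of $P_{i-1}$, or $\infty$ if there is none. If $\tau_i\le T$, the form is still semidefinite there, by continuity and induction. Choose measurably a unit null vector $v_i$ of the form in that range, and put $P_i=P_{i-1}-v_iv_i^{\mathsf T}$. There are at most $d$ such steps. Let $P(s)=P_i$ on $(\tau_i,\tau_{i+1}]$ and $\zeta'=\int P\,d\zeta$. Then
\[
S-[\zeta']_s=P(s)(S-[\zeta]_s)P(s)\succeq0.
\]
Indeed, the two sides have the same increments between stopping times, and removing the null vector $v_i$ does not change the right side at $\tau_i$.

The $v_i$ are orthonormal and $\ip{v_i}{[\zeta]_{\tau_i}v_i}=\ip{v_i}{Sv_i}$. By It\^o's isometry and \eqref{eq-pos},
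\[
\E|\zeta_T-\zeta'_T|^2=\E\sum_{i\ge1:\,\tau_i\le T}\ip{v_i}{([\zeta]_T-S)v_i}\le\E\tr([\zeta]_T-S)_+.
\]
Put $G^\pm=\zeta'_T\pm(S-[\zeta']_T)^{1/2}G$, where $G$ is an independent standard Gaussian vector. For fixed $\theta$, the process $\exp(\mathrm i\ip{\theta}{\zeta'_s}+\frac12\ip{\theta}{[\zeta']_s\theta})$ is a bounded local martingale, so it has mean one. Hence $\E e^{\mathrm i\ip{\theta}{G^\pm}}=e^{-\ip{\theta}{S\theta}/2}$.
\end{proof}

Fix an even $p\ge2$, and set
\[
\delta=\frac1{25},\qquad t_0=\frac{\delta^2}{300p},\qquad t=\min\{T,t_0\},\qquad k=\frac6{\lambda\delta t_0}.
\]
The number $k$ is an integer with $p\le k\le2^{37}p$. We now couple $k$ copies of $Y$ so that their average is one Gaussian vector plus two smaller ones, up to a very small error.

\begin{lem}\label{lem-group}
There is a joint law of $k$ copies $Y_1,\dots,Y_k$ of $Y$ and three vectors $G,G',G''$, each with law $\mathcal N(0,(1-\delta)t\Sigma)$, such that
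\[
\E\Bigl|\frac1k\sum_{j=1}^kY_j-G-\frac{G'+G''}4\Bigr|^2\le7te^{-p}\tr\Sigma.
\]
\end{lem}

\begin{proof}
Run $k$ localization processes that coincide up to time $t$ and are conditionally independent afterwards. Let $a^j_s$ and $A^j_s$ be their means and covariances, and put $Y_j=a_T^j$. For $s\le t$ we omit the index $j$ and write
\[
E_s^\pm=\bigl(\pm(A_s-\Sigma)-\delta\Sigma\bigr)_+,\qquad S_0=(1-\delta)\Sigma,\qquad \tilde A_s=A_s+E_s^-.
\]
Then $S_0\preceq\tilde A_s\preceq S_0+2\delta\Sigma+E_s^++E_s^-$, and $\E\tr E_s^\pm\le e^{-p}\tr\Sigma$ by Lemma \ref{lem-short}(ii).

With two further independent Brownian motions $W',W''$, define martingales on $[0,t]$, started at zero, by
\begin{align*}
d\tilde a_s&=da_s+(E_s^-)^{1/2}dW'_s,\\
d\beta_s&=S_0\tilde A_s^{-1}d\tilde a_s+(S_0-S_0\tilde A_s^{-1}S_0)^{1/2}dW''_s.
\end{align*}
We have $d[\tilde a]=\tilde A_s\,ds$ and $d[\beta]=d[\tilde a,\beta]=S_0\,ds$. By L\'evy's characterization, $G=\beta_t$ has law $\mathcal N(0,tS_0)$. Also $d[\tilde a-\beta]=(\tilde A_s-S_0)ds$, so
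\begin{equation}\label{eq-early}
[a-\beta]_t\preceq2[\tilde a-\beta]_t+2[a-\tilde a]_t\preceq4\delta t\Sigma+\int_0^t(2E_s^++4E_s^-)ds.
\end{equation}

Consider the martingale $\zeta_s=\frac1k\sum_ja_s^j-\beta_{\min\{s,t\}}$. If $T>t$, then $t=t_0$ and
\[
[\zeta]_T-[\zeta]_t\preceq k^{-2}\sum_jQ_j,\qquad Q_j=\int_t^\infty A_s^j\,ds.
\]
Apply Lemma \ref{lem-long} to $\mu_t$, conditionally on the past. It gives $\lambda\sum_jQ_j\preceq3kA_t+E'$, where $E'\succeq0$ and $\E\tr E'\le e^{-k}\E\tr A_t\le e^{-p}\tr\Sigma$. Since $A_t\preceq2\Sigma+E_t^+$ and $6/(\lambda k)=\delta t$,
\begin{equation}\label{eq-late}
[\zeta]_T-[\zeta]_t\preceq\delta t\,(\Sigma+E_t^++E').
\end{equation}
If $T=t$, this term is absent. As $5\delta\le(1-\delta)/4$, \eqref{eq-early} and \eqref{eq-late} give in both cases
\[
\E\tr\bigl([\zeta]_T-\tfrac14tS_0\bigr)_+\le7te^{-p}\tr\Sigma.
\]
Apply Lemma \ref{lem-split} with $S=tS_0/4$, and set $G'=2G^+$ and $G''=2G^-$.
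\end{proof}

Each of the two smaller Gaussian terms can be cancelled by a new group of one quarter of the weight. The total weight then halves from one generation to the next, which keeps the entropy bounded.

\begin{thm}\label{thm-list}
For every even $p\ge2$ there is a finite probability vector $w$, depending only on $p$, with $H(w)\le\log p+41$ and the following property. For every centered log-concave $\mu$ of bounded support, in any dimension, and every $T>0$, copies $Y_j$ of $Y=a_T$ can be coupled so that
\begin{equation}\label{eq-bias}
\E\Bigl|\sum_jw_jY_j\Bigr|^2\le16\,te^{-p}\tr\Sigma\le e^{-p}\tr\Sigma.
\end{equation}
\end{thm}

\begin{proof}
To each binary word $\omega$ of length $1\le|\omega|\le p$, attach a tuple $(Y_{\omega,1},\dots,Y_{\omega,k},G_\omega,G'_\omega,G''_\omega)$ with the law of Lemma \ref{lem-group}, in such a way that
\[
G_1=-G_0,\qquad G_{\omega0}=-G'_\omega,\qquad G_{\omega1}=-G''_\omega\quad(|\omega|<p).
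\]
This is possible because all these Gaussian vectors have the same symmetric law. Going down the tree, we draw each tuple from its conditional law given the prescribed $G_\omega$.

Give $Y_{\omega,j}$ the weight $4^{-|\omega|}/(k(1-2^{-p}))$. The weights sum to one. Under them $|\omega|$ is a truncated geometric variable with mean at most $2$, so
\[
H(w)\le\log k+4\le\log p+41.
\]
Let $r_\omega=\frac1k\sum_jY_{\omega,j}-G_\omega-\frac14(G'_\omega+G''_\omega)$. The Gaussian terms telescope, and the weighted sum $b$ satisfies
\[
(1-2^{-p})\,b=\sum_\omega4^{-|\omega|}r_\omega+4^{-p-1}\sum_{|\omega|=p}(G'_\omega+G''_\omega).
\]
By the triangle inequality in $L^2$,
\[
(\E|b|^2)^{1/2}\le\bigl(\sqrt7\,e^{-p/2}+2^{-p}\bigr)\sqrt{t\tr\Sigma}\le4e^{-p/2}\sqrt{t\tr\Sigma}.\qedhere
\]
\end{proof}

For $\eps>0$, take the least even $p\ge2$ with $e^{-p}\le\eps$. Then $p\le2\log(2/\eps)$, and the list of Theorem \ref{thm-list} shows that every log-concave source satisfies
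\begin{equation}\label{eq-free}
R_s^*(\mu,\eps)\le\log\log(2/\eps)+42.
\end{equation}

\subsection{Removing the Bias}

A sufficiently small bias can be removed completely for a bounded extra cost.

\begin{lem}\label{lem-repair}
Let $\nu$ be a centered, compactly supported law on $\R^d$ with $\int\ip{y}{\theta}_+\,d\nu\ge r>0$ for all unit vectors $\theta$. Suppose $\nu$ has a list $\eta$ with cost $h$ and bias $b$, and put $\alpha=r^{-1}\E\sum_i|b_i|$. Then $\nu$ has a list with zero bias and cost at most $h+1+2\alpha\log(d+1)$.
\end{lem}

\begin{proof}
The set $\{\int y\,d\rho:0\le\rho\le\nu\}$ is compact and convex, with support function $\int\ip{y}{\theta}_+\,d\nu$. It therefore contains the ball of radius $r$. Choose measures $0\le\rho_i^\pm\le\nu$ with first moments $\pm re_i$. By (Car), $\rho_i^\pm$ is the expectation of a random measure $\hat\rho_i^\pm$ that has at most $d+1$ atoms and the same mass and first moment. Take these independent of $\eta$, and put
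\[
\kappa=\frac1r\sum_i\bigl((b_i)_+\,\hat\rho_i^-+(-b_i)_+\,\hat\rho_i^+\bigr).
\]
This measure has first moment $-b$, at most $d(d+1)$ atoms, and $\E\kappa\le\alpha\nu$. Let $m$ be its mass. The measure $\nu'=\alpha\nu-\E\kappa$ is nonnegative, has mass $\alpha-\E m$, and has first moment $\E b=0$. We have
\[
(1+\alpha)\nu=\E\Bigl[(1+m)\,\frac{\eta+\kappa}{1+m}\Bigr]+\nu'.
\]
After applying (Car) to $\nu'$, this writes $\nu$ as a mixture of centered laws with boundedly many atoms, that is, as a list with zero bias. The weights of $(\eta+\kappa)/(1+m)$ have entropy at most
\[
1+\frac{H(w)+2m\log(d+1)}{1+m}.
\]
So the new cost is at most
\[
\frac{1+\E m+h+2\,\E m\log(d+1)+(\alpha-\E m)\log(d+1)}{1+\alpha}\le h+1+2\alpha\log(d+1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}(a)]
In view of \eqref{eq-free}, it suffices to find a list for $Y$ with zero bias and cost at most $\log\log(2d)+C$. This property is invariant under linear maps, so let $\Sigma=I$.

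Fix a unit vector $\theta$, and put $T'=\min\{T,1/64\}\ge t$ and $y=\ip{a_{T'}}{\theta}$. Then $\E y^2=1-e^{-T'}\ge T'/2$. By the Burkholder--Davis--Gundy inequality and Lemma \ref{lem-short}(i) with $p=2$ and $L=\theta\theta^{\mathsf T}$,
\[
\E y^4\le C\,\E\Bigl(\int_0^{T'}\ip{\theta}{A_s\theta}ds\Bigr)^2\le C\,T'^2.
\]
The inequalities of Jensen and H\"older give
\[
\E\ip{Y}{\theta}_+\ge\frac12\E|y|\ge\frac{(\E y^2)^{3/2}}{2(\E y^4)^{1/2}}\ge c\sqrt t.
\]
So Lemma \ref{lem-repair} applies with $r=c\sqrt t$. By \eqref{eq-bias}, the list of Theorem \ref{thm-list} has $\E\sum_i|b_i|\le4d\sqrt t\,e^{-p/2}$. Hence $\alpha\le Cde^{-p/2}$, whatever the value of $T$. Take the least even $p\ge4\ln(2d)$. Then $\alpha\log(d+1)\le C$ and $p\le5\log(2d)$, so the repaired list has cost at most $\log\log(2d)+C$.
\end{proof}

\subsection{A Single-Shot Cipher}

If real numbers may be transmitted, the same lists protect a single source vector in all directions at once.

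\begin{cor}\label{cor-shot}
Let $X$ be log-concave in any dimension, and let $0<\eps\le1$. There is a finite key $V$, independent of $X$ and not necessarily uniform, with $H(V)\le\log\log(2/\eps)+42$, and a randomized ciphertext $U$ with real entries, such that $X$ is a function of $(U,V)$ and
\[
\Cov\bigl(\E[X|U]\bigr)\preceq\eps\Cov(X).
\]
\end{cor}

\begin{proof}
Let $\E X=0$, and fix $p$ and $w$ as for \eqref{eq-free}. In Theorem \ref{thm-list}, let $T\to\infty$ and then remove the truncation to a ball. A weak limit is a coupling of copies $X_j$ of $X$ for which $b=\sum_jw_jX_j$ satisfies $\E|b|^2\le\eps\tr\Sigma$. Applying this to $P^{1/2}X$ gives, for each $P\succ0$, a coupling with $\tr\bigl(P(\E bb^{\mathsf T}-\eps\Sigma)\bigr)\le0$. As the coupling varies, the matrices $\E bb^{\mathsf T}$ form a compact convex set. By the separation theorem, one coupling has $\E bb^{\mathsf T}\preceq\eps\Sigma$.

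Let $V\sim w$. Alice draws $U=(X_j)_j$ from this coupling, conditioned on its $V$th entry being $X$. Then $U$ is independent of $V$, so $\E[X|U]=b$.
\end{proof}

Thus every linear statistic of $X$ has squared correlation at most $\eps$ with every function of the ciphertext. By comparison, protecting all functions of a long uniform message to this level takes about $\log(1/\eps)$ key bits \cite{li}.

\section{Exponential Source Special Case}\label{sec-exp}

The coordinates of an exponential vector are nonnegative and have mean one. If Eve's conditional mean stays near one, she can give probability at most about $1/\ell$ to a given coordinate being of size $\ell$. Bob, who knows where the large coordinates are, must then be ahead of her by about $\log\ell$ bits. The proof applies this with $\ell$ of order $\ln N$.

\begin{proof}[Proof of Theorem \ref{thm-main}(b)]
We may assume $\eps<1$. Put $m=\lfloor\eps d\rfloor+1\le d$. Here $\tr\Sigma=d$, so for small $\delta$ the variables of Lemma \ref{lem-conv} satisfy
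\[
\E|Z-\E X|^2\le m,\qquad \E|X-Y|^2\le m.
\]
For a vector $x$ and a set $S$ of $m$ coordinates, let $x_S$ be the average of $x$ over $S$. Note that $|x_S|\le|x|/\sqrt m$. Let $S$ consist of the $m$ largest coordinates of $Y$, so that $S$ is a function of $(U,V)$.

For fixed $(U,V)$, the positive function $x\mapsto(1+x_S)/(1+Z_S)$ integrates to one against $P_{X|U}$. The variational bound for relative entropy therefore gives
\begin{equation}\label{eq-var}
I(X;V|U)\ge\E\log(1+X_S)-\E\log(1+Z_S).
\end{equation}
Since $\E Z_S\le1+\E|Z-\E X|/\sqrt m\le2$, the last expectation is at most $\log3$.

Let $X^*$ be the average of the $m$ largest coordinates of $X$. By the choice of $S$,
\[
X^*\le X_S+\frac{2|X-Y|}{\sqrt m}\le(1+X_S)\Bigl(1+\frac{2|X-Y|}{\sqrt m}\Bigr).
\]
Hence $\E\log(1+X_S)\ge\E\log X^*-\log3$.

By R\'enyi's representation of exponential order statistics, $X^*$ has the law of $\sum_{i=1}^d\xi_i/\max\{i,m\}$, where the $\xi_i$ are independent unit exponentials. The sum $\ell$ of the coefficients is at least $1$, and
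\[
\ell\ge1+\ln\frac{d+1}{m+1}\ge1+\ln\frac N3.
\]
These two bounds give $\log(2N)\le3\ell$. By concavity of the logarithm,
\[
\E\log X^*\ge\log\ell+\E\log\xi_1\ge\log\ell-1.
\]
Substituting in \eqref{eq-var} and letting $\delta\to0$, we obtain
\[
R_s\ge\log\log(2N)-1-3\log3\ge\log\log(2N)-6.\qedhere
\]
\end{proof}

\section{Conclusion}

We have studied how far the one-bit theorem of \cite{scp} depends on symmetry, for squared error and causal disclosure. To come within $\eps$ of the Gaussian payoff at every communication rate, the worst source of finite variance on $\R^d$ needs $\log\min\{d,1/\eps\}+O(1)$ key bits per vector. The worst log-concave source needs $\log\log(2\min\{d,1/\eps\})+O(1)$ bits, and independent exponentials are the worst case up to the constant.

Three questions are not answered here. First, the gap between our additive constants is large, so the results say nothing about the scalar Gaussian tradeoff below one bit that was raised in \cite{scp}. Second, a non-Gaussian source may be compressible beyond the Gaussian benchmark, and we have not determined the key needed to keep Bob on its own distortion-rate curve. Third, the lists in Theorem \ref{thm-list} have low entropy but many entries, and a practical cipher with the same decay remains to be found.

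\begin{thebibliography}{99}

\bibitem{scp} E.~C. Song, P.~Cuff, and H.~V. Poor, ``A bit of secrecy for Gaussian source compression,'' in \emph{Proc. IEEE ISIT}, 2013. arXiv:1307.7365.

\bibitem{shannon} C.~E. Shannon, ``Communication theory of secrecy systems,'' \emph{Bell Syst. Tech. J.}, vol.~28, pp.~656--715, 1949.

\bibitem{yamamoto} H.~Yamamoto, ``Rate-distortion theory for the Shannon cipher system,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, pp.~827--835, 1997.

\bibitem{cuff} P.~Cuff, ``Using a secret key to foil an eavesdropper,'' in \emph{Proc. Allerton Conf.}, 2010. arXiv:1103.3746.

\bibitem{sc} C.~Schieler and P.~Cuff, ``Rate-distortion theory for secrecy systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, 2014. arXiv:1305.3905.

\bibitem{satpathy} S.~Satpathy and P.~Cuff, ``Gaussian secure source coding and Wyner's common information,'' in \emph{Proc. IEEE ISIT}, 2015. arXiv:1506.00193.

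\bibitem{agarwal} G.~K. Agarwal, M.~Karmoose, S.~Diggavi, C.~Fragouli, and P.~Tabuada, ``Distortion based light-weight security for cyber-physical systems,'' arXiv:2006.15998, 2020.

\bibitem{tsai} C.-Y. Tsai, G.~K. Agarwal, C.~Fragouli, and S.~Diggavi, ``A distortion based approach for protecting inferences,'' in \emph{Proc. IEEE ISIT}, 2017.

\bibitem{li} C.~T. Li and A.~El Gamal, ``Maximal correlation secrecy,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018. arXiv:1412.5374.

\bibitem{wang} R.~Wang, ``Current open questions in complete mixability,'' \emph{Probab. Surveys}, vol.~12, 2015. arXiv:1411.6190.

\bibitem{eldan} R.~Eldan, ``Thin shell implies spectral gap up to polylog via a stochastic localization scheme,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013. arXiv:1203.0893.

\bibitem{elalaoui} A.~El Alaoui and A.~Montanari, ``An information-theoretic view of stochastic localization,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.

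\bibitem{letwin} B.~Letwin, ``The KLS constant is $O(\log^{1/4}n)$,'' arXiv:2607.24164, 2026.

\bibitem{el} R.~Eldan and J.~Lehec, ``Bounding the norm of a log-concave vector via thin-shell estimates,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~2116, Springer, 2014.

\bibitem{bk} P.~Bizeul and B.~Klartag, ``Distances between non-symmetric convex bodies: optimal bounds up to polylog factors,'' preprint, 2025.

\bibitem{braz} S.~Brazitikos, ``A quantitative reverse Harg\'e inequality and applications in convex geometry,'' arXiv:2612.43060, 2026.

\bibitem{winkler} G.~Winkler, ``Extreme points of moment sets,'' \emph{Math. Oper. Res.}, vol.~13, pp.~581--587, 1988.

\bibitem{bl} H.~J. Brascamp and E.~H. Lieb, ``On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation,'' \emph{J. Funct. Anal.}, vol.~22, pp.~366--389, 1976.

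\bibitem{hst} D.~M. Hua, A.~Song, and S.~Tudose, ``On Talagrand's convexity conjecture,'' arXiv:2605.10908, 2026.

\bibitem{cuculescu} I.~Cuculescu, ``Martingales on von Neumann algebras,'' \emph{J. Multivariate Anal.}, vol.~1, pp.~17--27, 1971.

\end{thebibliography}

\end{document}
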